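\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{alg}{Algorithm}
\newtheorem{cor}{Corollary}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title[The Critical Look-Ahead under Interval-Wise Energy Constraints]{The Critical Look-Ahead of Receding Horizon Control for Linear Systems with Interval-Wise Energy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask what fraction of an energy-constrained interval a receding horizon controller must foresee if it has no terminal cost or constraint. Consider an unstable, controllable linear plant with quadratic cost, whose input is free and energy-limited on alternate intervals of length $N$. We show that, for large $N$, every fraction between $\theta^*=\max\{0,\log(\rho\mu)\}/(\log\rho+\delta)$ and $1$ gives global exponential stability. Here $\rho$ and $\mu$ are the spectral radii of the plant and of its optimal regulator, and $\delta$ is the logarithmic distance from the plant's spectrum to the unit circle. This holds for every energy budget, provided that the budget is released gradually, for instance proportionally. For almost every single-input plant whose unstable eigenvalues are real, no finite budget and no allocation rule can lower $\theta^*$. An example with short intervals shows that a battery can destroy global stability.
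\end{abstract}

\maketitle

\section{INTRODUCTION}

We want to know how far ahead receding horizon control (RHC) has to look in the presence of interval-wise total energy constraints (ITEC). These constraints were introduced by Arvelo and Martins \cite{AM}. Time is divided into intervals of $N$ steps, and on every second interval the total input energy may not exceed $C$. A solar-powered vehicle with a battery is the motivating case, so we speak of days, nights, dusk and dawn.

A horizon that advances one step at a time will often end in the middle of a night. The controller must then decide how much of the battery to assign to the part that it sees. Arvelo and Martins mention proportional allocation as a heuristic. They then avoid the decision by using a horizon of up to $2N$ steps that never ends inside a night, and they enforce stability with contractive terminal constraints. Whether the ordinary step-wise scheme works, and with what horizon, is left unexamined.

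Stability of RHC is usually secured by terminal costs and constraints \cite{Mayne}. Without them, a sufficiently long horizon is enough under suitable controllability assumptions \cite{PN,Grimm,GPSW}. The explicit bounds in \cite{Grimm,GPSW} grow at least linearly with the ratio of the optimal cost to $\nm{x}^2$. For a plant of spectral radius $\rho>1$ and a large state at dusk, this ratio is at least of order $\rho^{2N}$. These bounds therefore ask for a horizon that is exponential in $N$.

We show that for a controllable linear plant a horizon shorter than one night is enough when $N$ is large, and we give the required fraction $\theta^*$ by a spectral formula. The fraction depends neither on $C$ nor on the allocation rule, as long as each newly visible step releases a little energy. It is exact for almost every single-input plant with real unstable eigenvalues. Surprisingly, it involves the eigenvalue closest to the unit circle, even when that eigenvalue is stable. The independence from $C$ is not automatic. For $N=1$ we give a plant that is stabilized with no battery and with an unlimited one, but has a periodic orbit for every finite positive $C$.

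Apart from \cite{AM}, the closest work concerns resource-limited control over networks, where stability is obtained from cyclic horizons \cite{WMA} or periodic terminal ingredients \cite{WA}. Sun and Cantoni \cite{SC} bound the horizon for time-varying linear-quadratic problems. They count it in blocks over which the system is controllable, and for $C=0$ such a block is longer than a night. Feng and Tesi \cite{FT} relate a prediction horizon to the length of network outages, but there the actuator keeps working from a buffer. We know of no earlier plant-by-plant threshold for RHC under ITEC. The splitting of a trajectory into parts that decay from its two ends is classical \cite{WK}, as are the Riccati and all-pass identities that we use. Our last example is in the spirit of the counterexamples to the Aizerman and Kalman conjectures \cite{HCS}.

Section \ref{secprob} sets up the problem and section \ref{seccrit} defines $\theta^*$. Section \ref{secmain} states the algorithm and proves the main results. Section \ref{secex} contains examples and section \ref{seccon} concludes. The lemmas are proved in the appendix.

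\section{Problem Statement}\label{secprob}

The plant is
\begin{equation}\label{dyn}
x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R^m,
\end{equation}
where $(A,B)$ is controllable and $A$ has spectral radius $\rho>1$. The only constraint is the ITEC
\begin{equation}\label{itec}
\sum_{k=(2p-1)N}^{2pN-1}\nm{u(k)}^2\le C,\qquad p=1,2,\dots,
\end{equation}
with $0\le C<\infty$. As in \cite{AM}, the stage cost is $\nm{x(k)}^2+\nm{u(k-1)}^2$. We consider horizons $H\le N$, so a horizon meets at most one night.

\begin{mydef}
An \emph{allocation rule} is a sequence $0=\alpha_0\le\alpha_1\le\dots\le\alpha_N=1$. It allows the energy $\alpha_lC$ for the first $l$ steps of a night when these are the steps seen so far. The rule is \emph{gradual} if $\alpha_l-\alpha_{l-1}\ge N^{-2}$ for all $l$.
\end{mydef}

The proportional rule $\alpha_l=l/N$ of \cite{AM} is gradual. Moreover, every rule is within $1/N$ of a gradual one, namely $(1-1/N)\alpha_l+l/N^2$.

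We call a closed loop \emph{stable} if there are $D$ and $\beta<1$ such that $\nm{x(k)}\le D\beta^k\nm{x(0)}$ for all $x(0)\in\mathbb R^n$ and $k\ge0$. The problem is to find the ratios $H/N$ for which step-wise RHC is stable when $N$ is large.

\section{THE CRITICAL LOOK-AHEAD}\label{seccrit}

Let $P\succeq I$ be the stabilizing Riccati solution of the unconstrained problem. Put $R=I+B^TPB$, $K=R^{-1}B^TPA$ and $F=A-BK$. Then, with $x_+=Ax+Bu$,
\begin{equation}\label{square}
\nm x^2+\nm u^2+x_+^TPx_+=x^TPx+(u+Kx)^TR(u+Kx).
\end{equation}

\begin{mydef}
Let $\mu<1$ be the spectral radius of $F$, and let $\delta$ be the minimum of $\bigl|\log|\lambda|\bigr|$ over the nonzero eigenvalues $\lambda$ of $A$. The \emph{critical look-ahead} is
\[
\theta^*=\frac{\max\{0,\log(\rho\mu)\}}{\log\rho+\delta}\in[0,1).
\]
\end{mydef}

The formula can be read as follows. A day shrinks the state by $\mu^N$. Just before dusk, the controller arranges for the predicted state at the end of its horizon to be smaller by a further factor $e^{-\delta H}$. The unseen part of the night then amplifies this state by $\rho^{N-H}$. The product of the three factors equals $1$ at $H=\theta^*N$.

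The converse needs a nondegeneracy condition. Suppose that
\begin{enumerate}
\item[(R1)] $m=1$, the eigenvalues of $A$ are simple, and the unstable ones are real. The numbers $\bigl|\log|\lambda|\bigr|$ are positive and finite, and they coincide only for conjugate eigenvalues.
\end{enumerate}
Order the eigenvalues $\lambda_l$ by decreasing modulus, with eigenvectors $v_l$, and let $\lambda_1,\dots,\lambda_q$ be the unstable ones. Let $\sigma$ be an eigenvalue that attains $\delta$, with eigenvector $v_\sigma$. Either $|\sigma|<1$ or $\sigma=\lambda_q$.

No product of two eigenvalues is $1$, so $A^TSA-S=I$ has a unique solution $S$. It satisfies $v_l^TSv_i=v_l^Tv_i/(\lambda_l\lambda_i-1)$ and is positive definite on the unstable subspace. For $j\le q$, let $\Pi_j$ be the projection along $\mathcal V_j=\mathrm{span}(v_1,\dots,v_j)$ onto its $S$-orthogonal complement, with $\Pi_0=I$. Put $\Pi_*=\Pi_q$ if $|\sigma|<1$ and $\Pi_*=\Pi_{q-1}$ otherwise.

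\begin{mydef}
The plant is \emph{regular} if it satisfies (R1) and the following.
\begin{enumerate}
\item[(R2)] The eigenvalues of $F$ are simple, and their moduli coincide only for conjugates. None is an eigenvalue of $A$ or of $A^{-1}$.
\item[(R3)] The coefficient $\gamma$ of $v_1$ in the eigenvector expansion of
\[
(\Pi_1A)(\Pi_2A)\cdots(\Pi_{q-1}A)\,\Pi_*v_\sigma
\]
is nonzero.
\end{enumerate}
\end{mydef}

With one unstable eigenvalue, (R3) only says that $v_1^Tv_\sigma\ne0$.

\section{STEP-WISE HORIZON CONTROL}\label{secmain}

\begin{alg}\label{algo} {\bf RHC with an allocation rule}
\begin{enumerate}
\item At time $k$, measure $x(k)$. If the times $k,\dots,k+H-1$ meet a night, let $l$ be the number of steps of that night up to time $k+H-1$. Let $E$ be the energy already spent in that night.
\item Minimize $\sum_{j=k+1}^{k+H}\nm{x(j)}^2+\nm{u(j-1)}^2$ subject to (\ref{dyn}). If a night is met, the energy planned for it may not exceed $\alpha_lC-E$.
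\item Apply the first input, increase $k$ by one and return to step 1.
\end{enumerate}
\end{alg}

We call the minimizer the \emph{plan} and its cost $V_k$. The \emph{shifted plan} is obtained by deleting its first step and appending a zero input. The shifted plan is feasible at time $k+1$. Hence the algorithm is well defined and respects (\ref{itec}), and
\begin{equation}\label{shift}
V_{k+1}\le V_k+\nm{A}^2\nm{x_{\rm end}}^2\le(1+\nm A^2)V_k,
\end{equation}
where $x_{\rm end}$ is the last state of the plan at time $k$.

Our main results are the following.

\begin{thm}\label{thm1}
For every $\varepsilon>0$ there are $D$ and $H_0$, depending only on $A$, $B$ and $\varepsilon$, with the following property. For all $H_0\le H\le N$, every $C$ and every gradual rule, Algorithm \ref{algo} satisfies
\begin{equation}\label{main}
\nm{x(2N)}\le DN^D(\mu+\varepsilon)^N\bigl(1+\rho^{N-H}e^{-\delta H}\bigr)\nm{x(0)}.
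\end{equation}
Consequently, for each $\theta>\theta^*$ there is $N_0$, independent of $C$ and of the gradual rule, such that the closed loop is stable whenever $N\ge N_0$ and $\theta N\le H\le N$.
\end{thm}

Thus the contraction that is imposed as a constraint in \cite{AM} appears here by itself, once per day and night.

\begin{thm}\label{thm2}
Let the plant be regular, let $0<\theta<\theta^*$ and let $H=\lfloor\theta N\rfloor$. For all large $N$, at least one of the four pairs $(N+i,H+j)$, $i,j\in\{0,1\}$, gives a closed loop that has unbounded trajectories for every $C$ and every allocation rule. If $\sigma$ and the dominant eigenvalue of $F$ are real, then $(N,H)$ itself is such a pair. Almost every single-input plant whose unstable eigenvalues are real is regular.
\end{thm}

We will prove Theorem \ref{thm1} by following the closed loop through one period. We write $X\lesssim Y$ if $X\le DN^DY$ with $D$ depending only on $A$, $B$ and $\varepsilon$. The first lemma covers the times at which the horizon contains enough daylight. The second covers dusk and the night, where the closed loop is strongly nonlinear.

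\begin{lem}\label{lemday}
Let $\mu<\mu+\varepsilon<1$. There are $D$ and $H_0>n$ such that, for $H_0\le H\le N$, every $C$ and every rule,
\[
\nm{x(N-n)}\le D(\mu+\varepsilon)^N\nm{x(0)},\qquad \nm{x(2N)}^2\le DV_{2N-H}.
\]
\end{lem}

\begin{lem}\label{lemnight}
For $H_0\le H\le N$, every $C$ and every gradual rule,
\[
V_{2N-H}^{1/2}\lesssim\bigl(1+\rho^{N-H}e^{-\delta H}\bigr)\nm{x(N-n)}.
\]
\end{lem}

For Theorem \ref{thm2} we study the case $C=0$. The closed loop is then linear, and we write $x(2N)=Mx(0)$.

\begin{lem}\label{lemtrace}
Let the plant be regular, and let $N\to\infty$ with $H/N\to\theta\in(0,1)$. Then
\[
\operatorname{tr}M=\lambda_1^{N-H}\Bigl(\sum_{\tau,\omega}c_{\tau\omega}\tau^H\omega^N+o(e^{-\delta H}\mu^N)\Bigr),
\]
with nonzero constants $c_{\tau\omega}$. Here $\omega$ runs over the eigenvalues of $F$ of modulus $\mu$. The index $\tau$ runs over the set $\{\sigma,\bar\sigma\}$ if $|\sigma|<1$, and $\tau=1/\sigma$ otherwise.
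\end{lem}

\begin{lem}\label{lemgen}
Among the single-input plants whose unstable eigenvalues are real, those that are not regular form a set of Lebesgue measure zero.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm1}]
We may assume that $\mu+\varepsilon<1$. Lemmas \ref{lemday} and \ref{lemnight} then give (\ref{main}). If $\theta>\theta^*$, then $\mu\rho^{1-\theta}e^{-\delta\theta}<1$. So for small $\varepsilon$ and large $N$, the factor in (\ref{main}) is at most $1/2$ for all $H$ between $\theta N$ and $N$. The same estimate applies to each later period.

A deadbeat plan is feasible at dawn, so $V_0\le D\nm{x(0)}^2$. By (\ref{shift}), the states within a period are bounded by a multiple, depending on $N$, of the state at its start. Stability follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
If $\sigma$ and $\omega$ are real, the sum in Lemma \ref{lemtrace} has one term. Then $|\operatorname{tr}M|$ is of order $\rho^{N-H}e^{-\delta H}\mu^N$, which tends to infinity because $\theta<\theta^*$. In general, the matrix $(\tau^j\omega^i)$ with rows $(i,j)\in\{0,1\}^2$ and columns $(\tau,\omega)$ is injective, being a tensor product of Vandermonde matrices. So $|\operatorname{tr}M|$ has this order for one of the four pairs. For that pair, $M$ has an eigenvalue $z$ with $|z|>1$. Let $\ell$ be a corresponding left eigenvector.

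Now fix that pair, any $C$ and any rule. Given its night inputs, the day inputs of a plan minimize an unconstrained quadratic function. They therefore equal the day inputs for $C=0$ plus a linear function of the planned night inputs. All planned and applied night inputs have norm at most $\sqrt C$. Hence $x(2N)-Mx(0)$ is bounded uniformly in $x(0)$, and
\[
|\ell^Tx(2(p+1)N)|\ge|z|\,|\ell^Tx(2pN)|-D
\]
for some $D$ and all $p$. The state diverges whenever $|\ell^Tx(0)|>D/(|z|-1)$. The last assertion is Lemma \ref{lemgen}.
\end{proof}

Some plants need no long look-ahead at all.

\begin{cor}
If $\rho\mu<1$, there are $H_0$ and $N_0$ such that Algorithm \ref{algo} is stable for all $N\ge N_0$, all $H_0\le H\le N$, every $C$ and every gradual rule. This applies to every plant with $n=1$.
\end{cor}

\begin{proof}
Use (\ref{main}) with $\rho(\mu+\varepsilon)<1$. For $n=1$ the Riccati equation reads $P=1+APF$, so $\rho\mu=1-1/P<1$.
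\end{proof}

\section{EXAMPLES}\label{secex}

Consider first
\[
A=\begin{bmatrix}2&1\\0&\sigma\end{bmatrix},\qquad B=\begin{bmatrix}0\\b\end{bmatrix},\qquad \tfrac12<\sigma<1,\quad b>0.
\]
By the return difference identity \cite{KS}, the eigenvalues $z$ of $F$ are the solutions in the unit disc of
\[
(5-2s)(1+\sigma^2+b^2-\sigma s)+b^2=0,\qquad s=z+1/z.
\]
Neither $s=5/2$ nor $s=\sigma+1/\sigma$ is a root, and the eigenvectors of $A$ are not orthogonal. So the plant is regular whenever there are two distinct real roots $s>2$. This is the case in Table \ref{tab}, where $\theta^*$ is therefore the exact threshold.

\begin{table}[ht]
\caption{Critical look-ahead with the unstable eigenvalue fixed at $2$}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$\sigma$&$b$&$\mu$&$\theta^*$\\ \hline
$0.6$&$0.1$&$0.566$&$0.10$\\ \hline
$0.8$&$0.1$&$0.758$&$0.45$\\ \hline
$0.99$&$0.1$&$0.866$&$0.78$\\ \hline
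$0.99$&$0.01$&$0.983$&$0.96$\\ \hline
\end{tabular}
\end{center}
\end{table}

As $b\to0$ we have $\mu\to\sigma$ and $\theta^*\to\log(2\sigma)/\log(2/\sigma)$. This limit sweeps out $(0,1)$ as only the \emph{stable} eigenvalue moves. The proof of Lemma \ref{lemtrace} shows where the factor $e^{-\delta H}=\sigma^H$ comes from. At dusk the controller deliberately leaves a trace of the unstable mode, which partly cancels the slow mode near the end of the horizon. This trace keeps growing after the horizon ends.

The second example shows that, for short intervals, stability does depend on $C$. Take $N=H=1$ and
\[
A=\begin{bmatrix}5&-3\\5&-3\end{bmatrix},\qquad B=\begin{bmatrix}3&0\\0&6\end{bmatrix}.
\]
Put $\xi=5x_1-3x_2$, and let $s-1\ge0$ be the multiplier of the energy constraint. One step of Algorithm \ref{algo} gives
\[
x_+=\xi\Bigl(\frac s{s+9},\frac s{s+36}\Bigr)^T,\qquad \xi_+=\phi(s)\xi,\qquad\phi(s)=\frac{5s}{s+9}-\frac{3s}{s+36}.
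\]
By day $s=1$, and $\phi(1)=31/74$. Without the ITEC, a period multiplies $\xi$ by $\phi(1)^2<1$. With $C=0$, it multiplies $\xi$ by $\phi(1)\phi(\infty)=31/37<1$. Both loops are stable.

For $0<C<\infty$, the value of $s$ at night takes every value in $[1,\infty)$ as $|\xi|$ varies. Since $\phi(1)\phi(36)=155/148>1$, there is an $s$ with $\phi(1)\phi(s)=1$. So every finite battery creates a nonzero periodic orbit.

\section{CONCLUSION}\label{seccon}

For controllable linear plants and long intervals, ordinary RHC with a gradual allocation rule handles ITEC without terminal conditions. It is enough to see a fraction of the night that exceeds $\theta^*$. For almost every single-input plant with real unstable eigenvalues, no smaller threshold is valid. We have not proved the converse for several inputs or for complex unstable eigenvalues. Nor have we proved sufficiency for rules that are not gradual, such as releasing the whole battery at once.

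\appendix
\section*{Appendix}

Throughout, $D$ denotes constants that depend only on $A$, $B$ and $\varepsilon$. A plan is regarded as the vector $w$ of its inputs and predicted states, so that its cost is $\nm w^2$. A \emph{variation} is such a vector generated from the zero initial state.

\begin{proof}[Proof of Lemma \ref{lemday}]
For $k\le N-n$ and $H\ge n$, a deadbeat plan is feasible, so $V_k\le D\nm{x(k)}^2$.

Let $n<L\le H$ and $k\le N-L$, and write $x_j,u_j$ for the plan, with $x_0=x(k)$. Applying $u=-Kx$ for $L-n$ steps and then a deadbeat control shows that
\[
\nm{x_0}^2+V_k\le x_0^TPx_0+D\nm{F^{L-n}}^2\nm{x_0}^2.
\]
Some $l$ with $1\le l\le L$ has $\nm{x_l}^2\le D\nm{x_0}^2/L$. Summing (\ref{square}) over the first $l$ steps gives
\[
\nm{u_0+Kx_0}^2\le D\bigl(\nm{F^{L-n}}^2+1/L\bigr)\nm{x_0}^2.
\]
Choose a norm in which $F$ has norm less than $\mu+\varepsilon$. If $L=H_0$ is large enough, each of these steps contracts by $\mu+\varepsilon$ in that norm. Each of the remaining $L-n$ steps expands by at most a constant. This proves the first inequality. The same argument shows that RHC without the ITEC is stable, uniformly in $H\ge H_0$.

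Next let $k=2N-H+j$ with $0\le j<H$. The last $j$ steps of the plan lie in the following day and solve an unconstrained problem. From any state $x_i$ of this part, the remaining cost $T_i$, including $\nm{x_i}^2$, is at most $\nm P\nm{x_i}^2$. Hence $T_{i+1}\le(1-1/\nm P)T_i$, and $\nm{x_{\rm end}}^2\le(1-1/\nm P)^jV_k$. By (\ref{shift}),
\[
\nm{x(2N)}^2\le V_{2N-1}\le V_{2N-H}\prod_{j\ge0}\bigl(1+\nm A^2(1-1/\nm P)^j\bigr),
\]
and the product converges.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemnight}]
Put $y=\nm{x(N-n)}$ and $c=\sqrt C$. Starting from $x(N-n)$, RHC without the ITEC spends and plans a total energy of at most $Dy^2$. If $Dy^2\le C/N^2$, the constraint is never active and $V_{2N-H}\le Dy^2$. So we may assume that $c\lesssim y$. Set
\[
\kappa=ye^{-\delta H}+\sqrt{yc},\qquad\text{so that}\quad c\lesssim\kappa\lesssim y.
\]

Split $\mathbb R^n=\mathcal E_s\oplus\mathcal E_u$ according to the eigenvalues with $|\lambda|\le1$ and $|\lambda|>1$. For $0\le j\le N$, both $A^j$ on $\mathcal E_s$ and $A^{-j}$ on $\mathcal E_u$ have norm $\lesssim e^{-\delta j}$. Consider a trajectory of length $h\le N$ with inputs $u$. Let $x_s$ be the $\mathcal E_s$-component of its initial state, and $\zeta$ the $\mathcal E_u$-component of its final state. Solving forwards on $\mathcal E_s$ and backwards on $\mathcal E_u$ writes the trajectory as
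\begin{equation}\label{split}
\mathsf f+\mathsf g+\mathsf b(\zeta),\qquad \mathsf f_j=A^jx_s,\quad\mathsf b(\zeta)_j=A^{j-h}\zeta,
\end{equation}
where $\mathsf g$ contains the inputs and is linear in them. We have
\begin{equation}\label{est}
\begin{gathered}
\nm{\mathsf f}\lesssim\nm{x_s},\qquad\nm{\mathsf g}\lesssim\nm u,\qquad\nm\zeta\le\nm{\mathsf b(\zeta)}\lesssim\nm\zeta,\\
|\ip{\mathsf f,\mathsf b(\zeta)}|\lesssim e^{-\delta h}\nm{x_s}\nm\zeta .
\end{gathered}
\end{equation}

Let $N-n\le k\le N$, and let $w$ be the plan at time $k$, with night inputs $u$. If $C>0$, there is a multiplier $\nu\ge0$ such that
\begin{equation}\label{kkt}
\ip{w,\Delta}+\nu\ip{u,\Delta u}=0
\end{equation}
for every variation $\Delta$ with night inputs $\Delta u$. If $\nu>0$, the plan uses its whole allowance. If $C=0$, we only use variations with $\Delta u=0$ and omit all terms containing $\nu$. Put $Y_k=\nm{x_{\rm end}}^2+\nu C$.

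\emph{Step 1: $Y_{N-n}\lesssim\kappa^2$.} The plan at time $N-n$ has $\nm w\le Dy$. A variation can reach any state at dusk, because it has $n$ day inputs.

Take $\Delta u=u$, and choose the dusk state of $\Delta$ in $\mathcal E_u$ so that its final state has no $\mathcal E_u$-component. Then $\nm\Delta\lesssim c$, and (\ref{kkt}) gives $\nu\nm u^2\lesssim yc$. The allowance is at least $C/N^2$, so $\nu C\lesssim yc$.

Next let $\zeta$ be the $\mathcal E_u$-component of $x_{\rm end}$. Take $\Delta u=0$ and the dusk state $A^{-(H-n)}\zeta\in\mathcal E_u$. The day part of this variation has norm $\lesssim e^{-\delta H}\nm\zeta$, and its night part is $\mathsf b(\zeta)$. By (\ref{est}) and (\ref{kkt}), $\nm\zeta^2\lesssim(ye^{-\delta H}+c)\nm\zeta$. The $\mathcal E_s$-component of $x_{\rm end}$ is also $\lesssim ye^{-\delta H}+c$. This proves the claim.

\emph{Step 2: $Y_N\lesssim\kappa^2$.} Let $N-n\le k<N$. Now write $w$ for the shifted plan, and $w^*=w+\Delta$ for the plan at time $k+1$, with night inputs $u^*$ and multiplier $\nu^*$. Apply (\ref{kkt}) at time $k$ to $\Delta$ without its last step. This gives
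\[
\ip{w,\Delta}\ge-2\nu C-\nm{Ax_{\rm end}}\nm\Delta .
\]
If $\nu^*>0$, then $2\ip{u^*,\Delta u}\ge\nm{u^*}^2-\nm u^2\ge C/N^2$, since the rule is gradual. So (\ref{kkt}) at time $k+1$ gives $\ip{w^*,\Delta}\le-\nu^*C/(2N^2)$. Subtracting the two inequalities,
\begin{equation}\label{replan}
\nm\Delta^2+\nu^*C/N^2\le4\nu C+\nm{Ax_{\rm end}}^2 .
\end{equation}
Thus $Y_{k+1}\lesssim Y_k$. There are only $n$ such steps, so the claim follows. Also, $\nm{x(N)}\le Dy$ by (\ref{shift}).

\emph{Step 3: two estimates for the night.} For $0\le t\le N-H$, the plan at time $N+t$ lies inside the night. The $\mathcal E_s$-component of $x(N+t)$ is $\lesssim y+c\lesssim y$. Let $\zeta_t$ be the $\mathcal E_u$-component of the plan's final state. By (\ref{split}) and (\ref{est}), it suffices to prove that
\begin{equation}\label{goal}
\nm{\zeta_t}\lesssim y\bigl(1+\rho^te^{-\delta H}\bigr).
\end{equation}
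Step 2 gives $\nm{\zeta_0}\lesssim\kappa$. If $C=0$, then $\zeta_t=A^t\zeta_0$ and (\ref{goal}) holds. So let $C>0$.

Let $\rho=\rho_1>\dots>\rho_q>1$ be the distinct moduli of the unstable eigenvalues, and write $\zeta_t=\sum_i\zeta_t^i$ accordingly. For $s\le t$, compare the plan at time $N+s$, extended by zero inputs, with the applied inputs followed by the plan at time $N+t$. Both input sequences have norm at most $c$. Hence
\begin{equation}\label{free}
\nm{\zeta^i_t}\lesssim\rho_i^{t-s}\bigl(\nm{\zeta_s}+c\rho_i^H\bigr).
\end{equation}

The second estimate says that newly released energy holds down the fast modes. There is $p=DN^D$ such that, for $t\ge1$ and $1\le r\le q$,
\begin{equation}\label{held}
\nm{\zeta_{t-1}}\le c\rho_r^H/p\quad\Longrightarrow\quad\nm{\zeta_t}\lesssim\kappa+\sum_{i>r}\nm{\zeta^i_{t-1}} .
\end{equation}
To see this, add to the shifted plan a variation with $n$ nonzero inputs that reaches the state $-A^{n-H}\sum_{i\le r}A\zeta^i_{t-1}$ at step $n$. These inputs have norm $\lesssim\rho_r^{-H}\nm{\zeta_{t-1}}$, which is at most $c/(3N^2)$ for a suitable $p$. The energy rises by at most $C/N^2$, so the resulting trajectory $w$ is feasible. Its final state has $\mathcal E_u$-component $\zeta'=\sum_{i>r}A\zeta^i_{t-1}$.

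The plan $w^*$ has the least norm in a convex set containing $w$, so $\ip{w^*,w^*-w}\le0$. Expand both trajectories by (\ref{split}). They have the same part $\mathsf f$, so (\ref{est}) gives
\[
\nm{\zeta_t}^2\lesssim\nm{\zeta_t}\nm{\zeta'}+(ye^{-\delta H}+c)(\nm{\zeta_t}+\nm{\zeta'})+(y+c)c .
\]
Thus $\nm{\zeta_t}\lesssim\nm{\zeta'}+\kappa$, which is (\ref{held}).

\emph{Step 4: proof of (\ref{goal}).} Let $t_i$ be the first $t$ with $\nm{\zeta_t}>c\rho_i^H/p$, or $\infty$ if there is none. Then $t_q\le\dots\le t_1$. We claim that
\begin{equation}\label{rec}
\nm{\zeta_t}\lesssim\kappa+\sum_{i:\,t_i<t}\rho^{t-t_i}\nm{\zeta_{t_i}} .
\end{equation}
For $t=0$ this is Step 2. For $t\ge1$, let $r$ be the number of indices $i$ with $t_i\ge t$. For $i>r$ we have $c\rho_i^H\lesssim\nm{\zeta_{t_i}}$. So (\ref{free}) with $s=t_i$ bounds both $\nm{\zeta^i_{t-1}}$ and $\nm{\zeta^i_t}$ by the $i$-th term of (\ref{rec}). This proves (\ref{rec}) directly if $r=0$, and through (\ref{held}) if $r\ge1$.

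If $t_q=\infty$, then (\ref{rec}) gives $\nm{\zeta_t}\lesssim\kappa\lesssim y$. Otherwise, apply (\ref{rec}) in turn at the finite times among $t_q,\dots,t_1$, and then at $t$. These at most $q+1$ applications give $\nm{\zeta_t}\lesssim\kappa\rho^t$. The sum is empty at $t=t_q$, so $ce^{\delta H}\le c\rho_q^H\lesssim\kappa$. Hence
\[
\kappa^2\lesssim y^2e^{-2\delta H}+yc\lesssim y^2e^{-2\delta H}+\kappa\,ye^{-\delta H},
\]
that is, $\kappa\lesssim ye^{-\delta H}$. In both cases (\ref{goal}) holds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemtrace}]
Note that $F=(I+BB^TP)^{-1}A$ is invertible and $\nm{F^j}=O(\mu^j)$. By linearity we take $\nm{x(0)}\le\mu^{-N}$. All error terms are uniform in such $x(0)$.

For $1\le j\le H$, let \emph{plan $j$} be the plan at time $N-j$, and let $x_j$ be its predicted dusk state. Put $h=h_j=H-j+1$. The cost of plan $j$ from dusk onwards is $x_j^TW_hx_j$, where
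\[
W_h=\sum_{i<h}(A^i)^TA^i=(A^h)^TSA^h-S .
\]
Put $e_j=A^hx_j$. By (\ref{replan}) with $C=0$, whose proof applies to all these plans,
\begin{equation}\label{close}
\text{plan $j-1$ differs from the shifted plan $j$ by at most $\nm{e_j}$.}
\end{equation}
Finally, $x(2N)=A^{N-H}e_1$.

\emph{Step 1: the plans with $j\ge n$.} Define
\[
G_j=R^{-1}\sum_{i<j}F^iBB^T(F^i)^T,\qquad \varphi_j=F^jx(N-j),\qquad\eta_j=(W_h-P)x_j,
\]
and $G=\lim G_j$, so that $G-G_j=O(\mu^{2j})$. By (\ref{square}), plan $j$ minimizes $R\sum(u+Kx)^2+x_j^T(W_h-P)x_j$. Hence $u+Kx=-R^{-1}B^T(F^i)^T\eta_j$ at $i+1$ steps before dusk, and
\begin{equation}\label{plans}
x_j=\varphi_j-G_j\eta_j,\qquad\varphi_{j-1}=\varphi_j-(G_j-G_{j-1})\eta_j .
\end{equation}
For $j\ge n$, summing (\ref{square}) from the zero state shows that $G_j^{-1}\succeq P$. Since $(G_j^{-1}-P+W_h)x_j=G_j^{-1}\varphi_j$ and $W_h\succeq I$, both $x_j$ and $\eta_j$ are $O(\nm{\varphi_j})$.

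Before time $N-H$ the controller uses the gain of plan $H$, which is therefore $K+O(\mu^{2H})$. As $N\mu^{2H}\to0$, we get $\varphi_H=F^Nx(0)+o(1)$. By (\ref{plans}), $\varphi_j$, $x_j$ and $\eta_j$ are $O(1)$ for $n\le j\le H$.

Put $\psi_j=\varphi_j+(G-G_j)\eta_j$ and $Z=G^{-1}-P-S$. Then $x_j=\psi_j-G\eta_j$, which we write as
\begin{equation}\label{dusk}
Zx_j+(A^h)^TSe_j=G^{-1}\psi_j .
\end{equation}
It follows that $v_l^TSe_j=O(|\lambda_l|^{-h})$ for $l\le q$. The stable part of $e_j$ is $O(e^{-\delta h})$, and $S$ is definite on the unstable subspace. Thus $e_j=O(e^{-\delta h})$.

For $j>n$, (\ref{plans}) gives
\[
G_{j-1}(\eta_{j-1}-\eta_j)=x_j-x_{j-1},\qquad\psi_{j-1}-\psi_j=(G-G_{j-1})(\eta_{j-1}-\eta_j).
\]
By (\ref{close}), $\psi_{j-1}-\psi_j=O(\mu^{2j}e^{-\delta(H-j)})$. Summing over $j$,
\begin{equation}\label{psi}
\psi_n=F^Nx(0)+o(1)=\sum_\omega a_\omega f_\omega+o(1),\qquad a_\omega=\omega^Ng_\omega^Tx(0),
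\end{equation}
where $f_\omega$ and $g_\omega$ are right and left eigenvectors of $F$ with $g_\omega^Tf_\omega=1$.

\emph{Step 2: plan $n$ excites the mode $\sigma$.} Since $G=FGF^T+R^{-1}BB^T$, the $n\times(n+1)$ matrix $G^{-1/2}[FG^{1/2},\,R^{-1/2}B]$ has orthonormal rows. So there is a linear form $\ell$ with
\begin{equation}\label{allpass}
x^TG^{-1}x+Rs^2-(Fx+Bs)^TG^{-1}(Fx+Bs)=\ell(x,s)^2 .
\end{equation}
Let $\chi(x)=\ell(x,Kx)$. Combining (\ref{allpass}) at $s=Kx$ with (\ref{square}) at $u=0$ gives $x^T(Z-A^TZA)x=\chi(x)^2$. Polarizing this identity, and polarizing (\ref{allpass}) at $(x,0)$ and $(v_l,Kv_l)$, we obtain
\[
v_l^TZv_i=\frac{\chi(v_l)\chi(v_i)}{1-\lambda_l\lambda_i},\qquad x^T(I-\lambda_lF^T)G^{-1}v_l=\ell(x,0)\chi(v_l).
\]
By (R2), $I-\lambda_lF^T$ is invertible, so $\chi(v_l)\ne0$. Taking $x=f_\omega$ gives
\[
v_l^TG^{-1}f_\omega=\frac{\ell(f_\omega,0)\chi(v_l)}{1-\lambda_l\omega}.
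\]
Here $\ell(f_\omega,0)\neq0$, because the $v_l$ form a basis.

The Cauchy matrix $(1/(1-\lambda_l\lambda_i))_{l,i>q}$ is invertible. So there are unique numbers $\xi_{i\omega}$ such that
\[
r_\omega(z)=\frac{\ell(f_\omega,0)}{1-z\omega}-\sum_{i>q}\frac{\chi(v_i)\xi_{i\omega}}{1-z\lambda_i}
\]
vanishes at $\lambda_{q+1},\dots,\lambda_n$. The unstable part of $x_n=A^{-h}e_n$ is $o(1)$. Multiply (\ref{dusk}) by $v_l^T$, first for $l>q$ and then for $l=q$. Using (\ref{psi}), we find
\begin{equation}\label{amp}
\begin{aligned}
x_n&=\sum_\omega a_\omega\sum_{i>q}\xi_{i\omega}v_i+o(1),\\
\lambda_q^{h_n}v_q^TSe_n&=\chi(v_q)\sum_\omega a_\omega r_\omega(\lambda_q)+o(1).
\end{aligned}
\end{equation}

By (R2), $r_\omega$ has a pole at $1/\omega$. Hence $r_\omega(z)(1-z\omega)\prod_{i>q}(1-z\lambda_i)$ is a nonzero polynomial of degree at most $n-q$. Its zeros are exactly the $n-q$ stable eigenvalues. In particular, it vanishes neither at $\lambda_q$ nor at $1/\lambda_i$ for $i>q$. Therefore
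\begin{equation}\label{nonzero}
r_\omega(\lambda_q)\ne0,\qquad\xi_{i\omega}\ne0\quad(i>q).
\end{equation}

\emph{Step 3: the last $n$ plans.} By (\ref{close}), $e_j=O(e^{-\delta H})$ for all $j\le n$. Moreover, these plans are bounded, and their common day parts and their dusk states agree up to $o(1)$.

Plan $j$ can move its dusk state by any $d$ in $\mathcal R_j=\mathrm{span}(B,\dots,A^{j-1}B)$. Stationarity in this direction expresses $(A^hd)^TSe_j$ as a fixed linear function of the last $j$ day steps and the dusk state. Plan $n$ satisfies the same condition. Hence
\begin{equation}\label{stat}
(A^{h_j}d)^TSe_j=(A^{h_n}d)^TSe_n+o(1)=O(1).
\end{equation}

For $l\le j\le q$, take $d=\prod_{i\le j,\,i\ne l}(A-\lambda_iI)B$. By controllability, $A^hd=\lambda_l^h(b_lv_l+o(1))$ with $b_l\ne0$. This has three consequences.
\begin{itemize}
\item The subspace $A^h\mathcal R_j$ converges to $\mathcal V_j$.
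\item By (\ref{stat}), $v_l^TSe_j=o(e^{-\delta H})$ unless $\lambda_l=\sigma$.
\item For $l=j=q$, the other components of $A^hd$ are stable. So (\ref{stat}) gives $\lambda_q^{h_q}v_q^TSe_q=\lambda_q^{h_n}v_q^TSe_n+o(1)$.
\end{itemize}

If $|\sigma|<1$, the stable part of $e_q$ is determined by the first line of (\ref{amp}), and $e_q$ is $S$-orthogonal to $\mathcal V_q$ up to $o(e^{-\delta H})$. If $\sigma=\lambda_q$, the stable part of $e_q$ is $o(e^{-\delta H})$, and $e_q$ is $S$-orthogonal to $\mathcal V_{q-1}$ up to the same error. In that case $v_q^TSe_q$ is determined by the second line of (\ref{amp}), and $v_q^TS\Pi_{q-1}v_q>0$. In both cases (\ref{nonzero}) yields
\[
e_q=\sum_{\tau,\omega}c'_{\tau\omega}\tau^Ha_\omega\,\Pi_*v_\sigma+o(e^{-\delta H}),\qquad c'_{\tau\omega}\ne0,
\]
with $\bar v_\sigma$ in place of $v_\sigma$ when $\tau=\bar\sigma$.

For $j<q$, the vector $e_j-Ae_{j+1}$ lies in $A^h\mathcal R_j$ and is $O(e^{-\delta H})$. The first two consequences then give $e_j=\Pi_jAe_{j+1}+o(e^{-\delta H})$. So the coefficient of $v_1$ in $e_1$ is
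\[
\sum_{\tau,\omega}c'_{\tau\omega}\gamma_\tau\tau^Ha_\omega+o(e^{-\delta H}),
\]
where $\gamma_\tau$ is $\gamma$ or $\bar\gamma$. It is nonzero by (R3).

\emph{Step 4: the trace.} The matrix $\lambda_1^{-(N-H)}A^{N-H}$ converges to the spectral projection onto $v_1$. Since $Mx(0)=A^{N-H}e_1$, the stated expansion holds with $c_{\tau\omega}=c'_{\tau\omega}\gamma_\tau\,g_\omega^Tv_1$. Finally, $g_\omega^TF=\omega g_\omega^T$ gives
\[
(\lambda_1-\omega)g_\omega^Tv_1=(g_\omega^TB)(Kv_1).
\]
The first factor on the right is nonzero because $(F,B)$ is controllable. The second is nonzero because $\lambda_1$ is not an eigenvalue of $F$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemgen}]
Condition (R1) clearly holds almost everywhere in the given class.

For (R3), fix the eigenvalues. Then $\gamma$ is a rational function of the real and imaginary parts of the eigenvectors, so it suffices to find one choice with $\gamma\ne0$. If $\sigma=\lambda_1$, then $\gamma=1$. Otherwise, take the real invariant lines and planes mutually orthogonal, except that $v_1^Tv_\sigma\ne0$. Every projection in (R3) annihilates $v_1$ and maps $v_\sigma$ to $v_\sigma-\beta v_1$, where $\beta=v_1^TSv_\sigma/v_1^TSv_1\ne0$. Hence $\gamma=-\sigma^{q-1}\beta\neq0$.

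For (R2), let $\omega_1,\dots,\omega_n$ be the eigenvalues of $F$. Form the product of all the numbers $\omega_i\omega_j-\omega_k\omega_l$ for distinct multisets $\{i,j\}$ and $\{k,l\}$, and of all the numbers $(\omega_i-\lambda_l)(1-\omega_i\lambda_l)$. If this product is nonzero, (R2) holds. It is a polynomial in the entries of $A$ and $F$. By the implicit function theorem applied to the Riccati equation, it is real analytic on the set of all controllable pairs. This set has two components, which are exchanged by an orthogonal change of coordinates. So again one example suffices.

Take $A$ diagonal, with entries in $(0,1)$ whose pairwise products are distinct. Take $B=t\mathbf 1$, where $\mathbf 1$ is the vector of ones and $t>0$ is small. Then $F\to A$ as $t\to0$, and $K=t\mathbf 1^T(I-A^2)^{-1}A+o(t)$ has no zero entry. Hence $\det(\lambda_lI-F)=tK_l\prod_{i\ne l}(\lambda_l-\lambda_i)\ne0$, and the product is nonzero.
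\end{proof}

\end{document}
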